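# Compression of Homophily under Overlapping Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weng, Yang and Wang (2025) show that banks trading a single industry decompose into maximal bailout and bail-in clusters, and that the bailout cluster shrinks as a common shock grows. We determine how far this theorem extends to $n$ banks with overlapping portfolios in $k$ industries. The clusters exist and are unique for all portfolios and liquidity levels, provided one drops the requirement that an entrant leave the incumbents' signs unchanged. We characterize the portfolios for which that requirement always holds. The shrinkage holds for all balance sheets and all industry-specific liquidity levels if and only if the portfolios form a tree, in which the holders of each industry give it the same weight. The whole iterated decomposition then changes at most $n^2$ times, and this bound is attained. For general portfolios, the largest number of bailout clusters that one market passes through lies between $(n/k)^k$ and $(en/k)^k$ when $k\le n$, and equals $2^n$ when $k\ge n$.

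## 1 Introduction

**Motivation** "Don't put all your eggs in one basket" is advice that banks follow, so their portfolios overlap in part. A bank that sells then moves several prices, and each other bank feels the sale differently.

Weng, Yang and Wang (2025), henceforth WYW, study how banks group themselves under such price effects. Their Theorem 4.1 has two parts. *Weak decomposition* extracts from a population a maximal cluster of credit creators and a maximal cluster of sellers. *Compression equivalence* says that, under an ignition condition on liquidity, the first cluster loses its members one after another as the shock grows. Their model has many industries, but the theorem is proved for a clearing system with one (see their Lemma C.1).

We ask three questions. Is the decomposition well defined when portfolios differ? Which portfolios guarantee that a bank never returns to the bailout cluster? And how many phases can a market pass through?

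**Results** Theorem 1 shows that the two clusters exist and are unique in every market. For this we remove one clause of WYW's definition, which asks incumbents to keep their signs when an outsider enters. The removal is necessary: the clause holds for all parameters exactly when the portfolio matrix satisfies a linear independence condition.

Theorem 2 is our main result. Call portfolios *hierarchical* if the holders of each industry give it the same weight, and the holder sets of any two industries are nested or disjoint. Compression holds for all balance sheets and all industry-specific liquidity levels if and only if portfolios are hierarchical. It then holds at every level of the iterated decomposition, with no ignition condition. One industry is the simplest hierarchical case.

Theorem 3 counts phases. A hierarchical market changes its iterated decomposition at most $n^2$ times, and one industry already attains this number. In a general market with $k$ fixed, the worst-case number of changes of the bailout cluster alone is $\Theta(n^k)$. The lower bound uses a common liquidity parameter, as in WYW, and portfolios that are arbitrarily close to identical. Finally, Proposition 3 identifies all the decompositions that capital ratios can induce, which sharpens WYW's Theorem 4.2.

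**Related Literature** The model, the clusters and the one-industry theorem are due to WYW. Clearing with several assets under capital requirements is studied by Feinstein and El-Masri (2017) and Banerjee and Feinstein (2019). In those models a price fall forces further sales. In WYW's model devaluation substitutes for sales, which gives a convex potential. Potentials are a standard tool for network games (Bramoullé, Kranton and D'Amours, 2014).

Our positive results have linear antecedents. Strictly ultrametric matrices have diagonally dominant Stieltjes inverses (Martínez, Michon and San Martín, 1994), and Lemma 2 is a nonlinear form of the associated maximum principle. Markham (1972) relates inverse M-matrices to the minors used in Lemma 1. Cottle (1972) and Duan et al. (2011) give monotonicity conditions for a fixed complementarity or lasso problem. We instead characterize the portfolios for which monotonicity holds under all parameters. Structural conditions in this spirit are known for congestion games (Cominetti, Dose and Scarsini, 2023; Chen, Wang and Yu, 2026). The obstruction to nested holder sets is the "bad configuration" of Holzman and Law-Yone (1997).

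Exponentially long parametric paths appear in Murty (1978), Gärtner, Jaggi and Maria (2012), and Mairal and Yu (2012). Our lower bound borrows the folding idea that Montúfar et al. (2014) use for neural networks. Here the folds must be realized by symmetric interactions, nonnegative portfolios and a single common shock, at the cost of only one industry per fold.

Section 2 sets out the model and Section 3 studies clearing. Section 4 states the theorems, Section 5 discusses incentives and open questions, and Section 6 concludes. All proofs of numbered results are in the appendices.

## 2 Model

**Agents** There is a set $N=\{1,\dots,n\}$ of banks and there are $k$ industries. Bank $i$ has assets $A_i>0$ and ratio of equity to assets $\theta^i\in[\bar\theta,1)$, where $\bar\theta\in(0,1)$ is a fixed regulatory minimum. Its portfolio $\pi_i\in\mathbb R^k_+$ has entries summing to one and is row $i$ of the matrix $\Pi$. The *holder set* of industry $l$ is $C_l=\{i:\pi_{il}>0\}$, which we assume is nonempty.

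**Response to Crisis** After a shock $\varepsilon\in(0,1)$, bank $i$ must reduce its balance sheet by
$$s^i=A_iL^i,\qquad L^i=\frac{\bar\theta-\theta^i+(1-\bar\theta)\varepsilon}{\bar\theta}.$$
Its net sales are $x^i\in\mathbb R$, and a negative value means credit creation. Industry $l$ has liquidity parameter $\beta_l>0$. WYW take all $\beta_l$ equal.

### 2.1 Clearing Process

Put $y=\Pi^\top x$. The *devaluation* and the *pressure* of bank $i$ are
$$d^i(x)=\sum_l\pi_{il}\big(1-e^{-\beta_ly_l}\big),\qquad g^i(x)=L^i-d^i(x).$$

**Definition 1.** A *clearing vector* of $S\subseteq N$ is a vector $x_S$ that vanishes outside $S$ and satisfies $x_S^i=A_ig^i(x_S)$ for $i\in S$.

This is WYW's system (3.2) for the cluster $S$. As in their analysis of clusters, $y$ may have either sign. We write $S+j$ for $S\cup\{j\}$.

### 2.2 Clusters and Portfolios

**Definition 2.** A set $S\subseteq P\subseteq N$ is a *maximal bailout cluster* of $P$ if

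(i) $s^i<0$ and $x_S^i<0$ for all $i\in S$;

(ii) $x^j_{S+j}\ge0$ for all $j\in P\setminus S$ with $s^j\le0$.

It is *robust* if, in addition,

(iii) $x^i_{S+j}<0$ for all such $j$ and all $i\in S$.

A *maximal bail-in cluster* has $s^i\ge0$ and $x_S^i\ge0$ in (i), and $x^j_{S+j}<0$ for all $j\in P\setminus S$ with $s^j\ge0$ in (ii). It is robust if $x^i_{S+j}\ge0$ for all such $j$ and all $i\in S$.

WYW's Definition 4.3 requires all three clauses.

**Definition 3.** The matrix $\Pi$ is *unmixed* if, after restriction to any set of columns, every family of nonzero and pairwise non-proportional rows is linearly independent. It is *hierarchical* if

(H1) for each $l$, all banks in $C_l$ have the same weight $\pi_{il}=w_l$;

(H2) any two holder sets are nested or disjoint.

For example, portfolios are hierarchical if every bank puts half of its assets in a market index, a third in its own sector, and a sixth in an asset that only it holds.

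## 3 Properties of Equilibrium

### 3.1 Existence and Uniqueness of Equilibrium

**Proposition 1.** *For all parameters:*

*(a) Every $S\subseteq N$ has exactly one clearing vector.*

*(b) For $j\notin S$, the numbers $x^j_{S+j}$ and $g^j(x_S)$ have the same sign, zero included.*

*(c) For every $P\subseteq N$ there are unique vectors $x^-=x^-(P)$ and $x^+=x^+(P)$ that vanish outside $P$ and satisfy*
$$x^{-,i}=A_i\min\{g^i(x^-),0\},\qquad x^{+,i}=A_i\max\{g^i(x^+),0\}\qquad(i\in P).\tag{1}$$

Part (a) needs neither the liquidity threshold nor the rank assumption behind WYW's Proposition 3.1. Part (b) lets us test an entrant at the prices that prevail before it enters.

### 3.2 Crowding-Out Effect

**Lemma 1** (Crowding-Out). *Let $\Pi$ be unmixed, $i\in S$ and $j\notin S$. If $x^j_{S+j}\ge0$, then $x^i_{S+j}\le x^i_S$. If $x^j_{S+j}\le0$, then $x^i_{S+j}\ge x^i_S$.*

**Lemma 2** (Maximum Principle). *Let $\Pi$ be hierarchical and $x,x'\in\mathbb R^n$. If $\max_i[d^i(x')-d^i(x)]$ is positive, it is attained by a bank $m$ with $x'^m>x^m$.*

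So in a hierarchical market, the largest rise in devaluation falls on a bank that has itself increased its sales.

### 3.3 Example

Without hierarchy, a bank can feel another's trades more strongly than the trader does. Let $\bar\theta=0.04$, $\beta_1=\beta_2=0.02$ and $A_1=1000$, with $A_2$ arbitrary. Take
$$\pi_1=(\tfrac34,\tfrac14),\quad\pi_2=(1,0),\quad\theta^1=0.08,\quad\theta^2=0.081.$$
Then $L^1=24\varepsilon-1$ and $L^2=L^1-0.025$.

Bank 1 alone clears at $x^1=-40$ when $L^1=-0.04+\frac34(1-e^{0.6})+\frac14(1-e^{0.2})\approx-0.712$, that is, at $\varepsilon\approx0.012$. There $g^2=L^2+e^{0.6}-1\approx0.085>0$, so the maximal bailout cluster is $\{1\}$. At $\varepsilon=0.042$ we have $L^2<0<L^1$, so it is $\{2\}$. The larger shock has brought bank 2 *into* the bailout cluster.

## 4 Characterization of Decomposition and Compression

### 4.1 Decomposition Theorems

**Theorem 1** (Unique Decomposition).

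*1. For all parameters, every $P\subseteq N$ has exactly one maximal bailout cluster and exactly one maximal bail-in cluster, namely*
$$\mathcal B(P,\varepsilon)=\{i\in P:g^i(x^-(P))<0\},\qquad\mathcal B^{\mathcal I}(P,\varepsilon)=\{i\in P:g^i(x^+(P))\ge0\}.\tag{2}$$
*Their clearing vectors are $x^-(P)$ and $x^+(P)$. The first cluster is nonempty if and only if $s^i<0$ for some $i\in P$, and the second if and only if $s^i\ge0$ for some $i\in P$. The total net sales of each are nondecreasing in $\varepsilon$.*

*2. If $\Pi$ is unmixed, both clusters are always robust. Otherwise there are $A,\theta,(\beta_l),\varepsilon$ for which $N$ has no robust maximal bailout cluster, and others for which it has no robust maximal bail-in cluster.*

We can therefore iterate the decomposition. Define the *tiers*
$$T_r^-=\mathcal B\Big(N\setminus\bigcup_{r'<r}T^-_{r'},\,\varepsilon\Big),\qquad T_r^+=\mathcal B^{\mathcal I}\Big(N\setminus\bigcup_{r'<r}T^+_{r'},\,\varepsilon\Big),\qquad r\ge1.$$
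The nonempty tiers partition $N$. The *tier structure* records the sign and index of each bank's tier. Each cluster is unaffected by banks whose $s^i$ has the other sign (Appendix C.1), so this is WYW's repeated weak decomposition.

**Theorem 2** (Compression). *For a portfolio matrix $\Pi$, the following are equivalent.*

*(a) $\Pi$ is hierarchical.*

*(b) For all $A,\theta,(\beta_l)$, the set $\mathcal B(N,\varepsilon)$ is nonincreasing in $\varepsilon$.*

*(c) For all $A,\theta,(\beta_l)$, the set $\mathcal B^{\mathcal I}(N,\varepsilon)$ is nondecreasing in $\varepsilon$.*

*If they hold, then for all parameters:*

*1. For every $r$, the set $T_1^-\cup\dots\cup T_r^-$ is nonincreasing in $\varepsilon$, and $T_1^+\cup\dots\cup T_r^+$ is nondecreasing.*

*2. For $i\in S\subseteq P$, we have $x_S^i\le x^{-,i}(P)<0$ if $i\in\mathcal B(P,\varepsilon)$, and $x_S^i\ge x^{+,i}(P)\ge0$ if $i\in\mathcal B^{\mathcal I}(P,\varepsilon)$.*

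Item 2 extends WYW's comparison between a cluster and its enlargement by one bank to every coalition. It implies robustness, so hierarchical matrices are unmixed. The converse fails, since every two-bank market is unmixed.

With one industry, the equality case of WYW's ignition condition gives all the critical shocks in closed form.

**Proposition 2.** *Let $k=1$ and $j\in P$, and write $u_+=\max\{u,0\}$. Then*
$$j\in\mathcal B(P,\varepsilon)\iff L^j<1-\exp\Big(\beta\sum_{i\in P}A_i(L^j-L^i)_+\Big),$$
$$j\in\mathcal B^{\mathcal I}(P,\varepsilon)\iff L^j\ge1-\exp\Big(-\beta\sum_{i\in P}A_i(L^i-L^j)_+\Big).$$

The right-hand sides do not depend on $\varepsilon$, because $L^j-L^i=(\theta^i-\theta^j)/\bar\theta$.

### 4.2 Number of Phases

Let $F(n,k)$ be the largest number of distinct values of $\varepsilon\mapsto\mathcal B(N,\varepsilon)$ in a market with $n$ banks and $k$ industries. A *transition* is a shock at which this map is not locally constant.

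**Theorem 3** (Phase Count).

*1. If $\Pi$ is hierarchical, the tier structure takes at most $n^2+1$ values, each on an interval of shocks. For every $n$, some one-industry market attains this bound.*

*2. For all integers $m_1,\dots,m_k\ge0$ with sum $n$,*
$$\prod_{r=1}^k(m_r+1)\ \le\ F(n,k)\ \le\ \sum_{j=0}^k\binom nj.$$
*Hence $(n/k)^k\le F(n,k)\le(en/k)^k$ for $k\le n$, and $F(n,k)=2^n$ for $k\ge n$. The lower bound holds with any prescribed common $\beta$ and with all portfolios arbitrarily close to $(1/k,\dots,1/k)$.*

*3. For fixed $k$, the largest possible number of transitions is $\Theta(n^k)$.*

*Items 2 and 3 also hold for $\mathcal B^{\mathcal I}$.*

Identical portfolios are hierarchical and allow at most $n+1$ bailout clusters. With $k\ge n$, nearly identical portfolios can make every subset of banks the bailout cluster at some shock.

### 4.3 Partition-Induced Transition

**Proposition 3.** *Fix $\Pi,A,(\beta_l),\varepsilon$ and a partition of $N$ into nonempty sets $U^-_1,\dots,U^-_a,U^+_1,\dots,U^+_b$. It is the tier structure for some $\theta$ if and only if, for each sign and all $r'<r$, every bank of $U_r^\pm$ shares an industry with some bank of $U^\pm_{r'}$.*

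WYW's Theorem 4.2 controls cluster sizes by adjusting liquidity, assets and capital ratios. Here capital ratios suffice. With one industry, they can induce every such partition.

### 4.4 Interpretation of Assumptions

The necessity statements in Theorems 1 and 2 let liquidity vary across industries. They also have a meaning in WYW's model. Splitting industry $l$ into $Q$ equal parts under a common $\beta$ has the same effect on $d$ as setting $\beta_l=\beta/Q$, and our counterexamples use only $\beta_l\in\{1,1/Q\}$. Thus $\Pi$ is hierarchical if and only if compression always holds, with a common $\beta$, for every market obtained by splitting its industries into equal parts.

### 4.5 Proof Outline of Theorems

The two clusters minimize one convex potential over opposite orthants, which gives uniqueness. The maximum principle gives compression. For the converses, we find a bank whose holdings in some industries are a linear combination of other banks' holdings. A negative coefficient destroys robustness, and coefficients summing to more than one destroy compression. For the lower bound, each additional industry makes the existing banks relive their whole history several times, alternately forward and backward.

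## 5 Discussion

In a hierarchical market, the bail-in tiers are incentive compatible against coalitions. Let $S$ contain a bank with $s^i\ge0$, and let $T_r^+$ be the first bail-in tier that meets $S$. By Theorem 2, item 2, a member of $S\cap T_r^+$ sells at least as much in $S$ as in its tier. So $S$ cannot reduce the sales of all its members. This is the top-coalition argument of Banerjee, Konishi and Sönmez (2001).

Two questions remain open. The bounds on $F(n,k)$ differ by a factor of up to $e^k$. We also do not characterize compression for a fixed $\Pi$ under a common $\beta$ when industries may not be split. There we prove only that hierarchy is sufficient. Our worst cases use very unequal bank sizes and say nothing about typical markets.

## 6 Conclusion

The two halves of WYW's theorem have different scopes. Decomposition holds uniquely for all portfolios once the robustness clause is removed. Compression holds for all balance sheets and liquidity levels exactly when portfolios are hierarchical. Outside that class, the number of industries is the exact exponent of the worst-case number of phases.

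## A Existence and Uniqueness of Clearing Equilibrium

**Proof of Proposition 1.** Let
$$\Psi(x)=\sum_i\Big(\frac{(x^i)^2}{2A_i}-L^ix^i\Big)+\sum_l\Big(y_l+\frac{e^{-\beta_ly_l}}{\beta_l}\Big).$$
Then $\partial_i\Psi=x^i/A_i-g^i(x)$ and
$$\nabla^2\Psi=\operatorname{diag}(1/A_i)+\Pi D\Pi^\top,\qquad D=\operatorname{diag}(\beta_le^{-\beta_ly_l}).\tag{3}$$
So $\Psi$ is strongly convex and has a unique minimizer on every nonempty closed convex set. Definition 1 is the optimality condition on $\mathbb R^S$. Equations (1) are the optimality conditions on $\mathbb R^P_-$ and $\mathbb R^P_+$. This proves (a) and (c).

For (b), put $x=x_S$ and $x'=x_{S+j}$. If $g^j(x)=0$, then $x$ clears $S+j$, so $x'=x$. Otherwise $x'\ne x$, and
$$0<\langle\nabla\Psi(x')-\nabla\Psi(x),\,x'-x\rangle=g^j(x)\,x'^j.\qquad∎$$

## B Characterization of Crowding-Out Effect

### B.1 Proof of Lemma 1

Let $H$ be any matrix of the form (3). We first show that $\mu=H_{SS}^{-1}H_{Sj}\ge0$.

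Write $H=GG^\top$ with $G=[\operatorname{diag}(A_i^{-1/2}),\ \Pi D^{1/2}]$. Let $S'$ be the list $S$ with $j$ in the place of $i$. By Cramer's rule and the Cauchy–Binet formula,
$$\mu_i\det H_{SS}=\sum_{|Z|=|S|}\det G_{S,Z}\,\det G_{S',Z}.$$
A column set $Z$ consists of a set $R$ of banks and a set $J$ of industries. If its term is nonzero, then $R\subseteq S\setminus\{i\}$. Expanding along the columns $R$ shows that the term is a positive multiple of $\det\Pi_{S\setminus R,J}\det\Pi_{S'\setminus R,J}$.

The rows of $(S\setminus R)+j$, restricted to $J$, are then $|J|+1$ nonzero vectors in $\mathbb R^J$. As $\Pi$ is unmixed, two of them are proportional. Both determinants are nonzero, so these are rows $i$ and $j$. The factor is positive because the entries are nonnegative. Hence the term is positive, and $\mu\ge0$.

Now let $x(u)$ minimize $\Psi$ over vectors supported on $S+j$ with $x^j=u$. By the implicit function theorem, its coordinates in $S$ have derivative $-H_{SS}^{-1}H_{Sj}\le0$, where $H=\nabla^2\Psi(x(u))$. Since $x(0)=x_S$ and $x(x^j_{S+j})=x_{S+j}$, the lemma follows. ∎

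### B.2 Proof of Lemma 2

The distinct holder sets form a forest under inclusion. For each such set $C$, put
$$x(C)=\sum_{i\in C}x^i,\qquad f_C(X)=\sum_{l:\,C_l=C}w_l\big(1-e^{-\beta_lw_lX}\big).$$
The function $f_C$ is strictly increasing, and $d^i(x)=\sum_{C\ni i}f_C(x(C))$. Define
$$e_C=f_C(x'(C))-f_C(x(C)),\qquad u_C=\sum_{C'\supseteq C}e_{C'}.$$
Then $d^i(x')-d^i(x)=u_{C(i)}$, where $C(i)$ is the smallest holder set containing $i$.

By hypothesis, $\max_Cu_C>0$. Choose a maximizer $C$ that is maximal under inclusion. Then $e_C>0$, whether or not $C$ has a parent, and $e_{C'}\le0$ for every child $C'$ of $C$. So $x'(C)>x(C)$, while $x'(C')\le x(C')$ for all children. The children are disjoint, so some $m\in C$ outside all of them has $x'^m>x^m$. As $C(m)=C$, this bank attains the maximum. ∎

### B.3 Linearization

Fix $\Pi,A,(\beta_l)$ and let $M=\operatorname{diag}(1/A_i)+\Pi\operatorname{diag}(\beta_l)\Pi^\top$. For $\ell\in\mathbb R^n$, let $\xi_S(\ell)$ be the vector $\xi$ supported on $S$ with $(M\xi)^i=\ell^i$ for $i\in S$. Say that $\ell$ *selects* $S$ if $\xi^i>0$ for $i\in S$ and $(M\xi)^j>\ell^j$ for $j\notin S$.

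Fix $\varepsilon_0\in(0,1)$. For $\eta\ne0$, put
$$\theta^i=\bar\theta+(1-\bar\theta)\varepsilon_0-\bar\theta\eta\ell^i,\qquad\varepsilon(t)=\varepsilon_0+\frac{\bar\theta\eta t}{1-\bar\theta}.\tag{4}$$
For fixed $t$ and small $|\eta|$ these values are admissible, and $L=\eta(\ell+t\mathbf 1)$.

**Lemma B.1.** *Under (4), $x_S=\eta\,\xi_S(\ell+t\mathbf 1)+o(\eta)$ for each fixed $S$ and $t$. If $\ell+t\mathbf 1$ selects $S$ and $|\eta|$ is small, then $x^+(N)=x_S$ for $\eta>0$ and $x^-(N)=x_S$ for $\eta<0$. The corresponding set in (2) is $S$.*

**Proof.** The map $x\mapsto(x^i/A_i+d^i(x))_{i\in S}$ on $\mathbb R^S$ vanishes at $0$ and has Jacobian $M_{SS}$ there. The inverse function theorem and Proposition 1(a) give the expansion. With $\xi=\xi_S(\ell+t\mathbf 1)$, we get $g^j(x_S)=\eta(\ell^j+t-(M\xi)^j)+o(\eta)$ for $j\notin S$. So $g^i(x_S)$ has the strict sign of $\eta$ on $S$ and the opposite strict sign elsewhere. Thus $x_S$ solves the relevant equation in (1). ∎

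**Replication.** Let $J$ be a set of industries and $j\notin S$. Suppose the restricted rows $(\pi_{m,J})_{m\in S}$ are independent and
$$\pi_{j,J}=\sum_{m\in S}\lambda_m\pi_{m,J}.\tag{5}$$
Take all $A_i=Q$, with $\beta_l=1$ on $J$ and $\beta_l=1/Q$ elsewhere. As the integer $Q$ tends to infinity, $M\to\Pi_{N,J}\Pi_{N,J}^\top$, and therefore
$$\mu:=M_{SS}^{-1}M_{Sj}\to\lambda.$$
Let $v$ equal $-\mu$ on $S$, $1$ at $j$, and $0$ elsewhere. Then $Mv$ vanishes on $S$, and $\sigma:=(Mv)^j=v^\top Mv>0$.

## C Proof of Theorems

### C.1 Proof of Theorem 1

**Proof of 1.** Let $S$ be the first set in (2). By (1), $x^-=x_S$, and its entries on $S$ are negative. Since $x^-\le0$, all devaluations are nonpositive, so $L^i\le g^i(x^-)<0$ on $S$. This is (i). Proposition 1(b) gives (ii).

Conversely, let $S$ satisfy (i) and (ii), and let $j\in P\setminus S$. If $s^j\ge0$, then $g^j(x_S)\ge L^j\ge0$ automatically. If $s^j<0$, then $g^j(x_S)\ge0$ by (ii) and Proposition 1(b). So $x_S$ solves (1), whence $x_S=x^-$ and $S$ is the set in (2). This also shows that banks with $s^j\ge0$ do not affect $\mathcal B$.

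For the second set in (2), we have $x^+=x_S\ge0$ and $L^i\ge g^i(x^+)\ge0$ on $S$, and Proposition 1(b) again gives (ii). In the converse, outsiders with $s^j<0$ have $g^j(x_S)\le L^j<0$ automatically, and those with $s^j\ge0$ have $g^j(x_S)<0$ by (ii). So $x_S=x^+$ and $S$ is the set in (2).

An empty cluster has clearing vector $0$, where $g^i=L^i$. Together with (i), this gives the criteria for nonemptiness.

Raising $\varepsilon$ subtracts a positive multiple of $\sum_ix^i$ from $\Psi$. Adding the optimality inequalities at the two shocks shows that this sum cannot fall at the minimizer.

**Proof of 2.** If $\Pi$ is unmixed, Lemma 1 gives robustness.

Otherwise, for some $J$ there is a minimal dependent family of at least three restricted rows. All coefficients in its linear relation are nonzero, and two of them, say those of $i$ and $j$, have the same sign. Let $S$ be the family without $j$. Then (5) holds with $\lambda_i<0$. Taking the inner product of (5) with $\pi_{j,J}$ shows that some $m\in S$ has $\lambda_m>0$ and $\pi_{m,J}\cdot\pi_{j,J}>0$. In particular $m\ne i$ and $M_{jm}>0$.

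Fix $Q$ with $\mu_i<0$ and put $\gamma=M_{jm}/2$. Let $\xi_0$ be supported on $S$, equal to $1$ on $S\setminus\{i\}$, with $0<\xi_0^i<\gamma|\mu_i|/\sigma$. Set $\ell=M\xi_0$ on $S$, $\ell^j=(M\xi_0)^j-\gamma>0$, and $\ell=-1$ elsewhere. Then $\ell$ selects $S$. Moreover,
$$\xi_{S+j}(\ell)=\xi_0-(\gamma/\sigma)v,$$
whose $i$th entry $\xi_0^i+\gamma\mu_i/\sigma$ is negative.

Apply Lemma B.1 with $t=0$. For either sign of $\eta$, the corresponding maximal cluster is $S$. The number $s^j$ has the sign of $\eta$, and $x^i_{S+j}$ has the opposite sign. So (iii) fails. By uniqueness, no other cluster is available. ∎

### C.2 Proof of Theorem 2

**Sufficiency.** Let $\Pi$ be hierarchical.

*Step 1: each $g^i(x^\pm(P))$ increases strictly with $\varepsilon$.* Raising $\varepsilon$ raises all $L^i$ by the same amount $h>0$. Suppose some devaluation rises by at least $h$. Lemma 2 gives a bank, necessarily in $P$, whose sales rise although its pressure does not. This contradicts (1). By (2), $\mathcal B(P,\cdot)$ is nonincreasing and $\mathcal B^{\mathcal I}(P,\cdot)$ is nondecreasing. This proves (b) and (c).

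*Step 2: for $S\subseteq P$ and all $i$,*
$$d^i(x^-(P))\le d^i(x_S)\le d^i(x^+(P)).\tag{6}$$
If the right inequality fails, Lemma 2 gives $m$ with $x_S^m>x^{+,m}\ge0$ and $d^m(x_S)>d^m(x^+)$. Then $m\in S$, and
$$x_S^m=A_mg^m(x_S)<A_mg^m(x^+)\le x^{+,m},$$
a contradiction. If the left inequality fails, Lemma 2 gives $m$ with $x_S^m<x^{-,m}\le0$ and $d^m(x^-)>d^m(x_S)$. Then $m\in S$ and $x_S^m>A_mg^m(x^-)\ge x^{-,m}$, again a contradiction. Item 2 follows from (6) and (2).

*Step 3.* Let $P'\subseteq P$. Applying (6) with $S=\mathcal B(P',\varepsilon)$ gives $\mathcal B(P,\varepsilon)\cap P'\subseteq\mathcal B(P',\varepsilon)$. So the map $P\mapsto P\setminus\mathcal B(P,\varepsilon)$ preserves inclusion, and by Step 1 it is nondecreasing in $\varepsilon$. Its $r$th iterate at $N$ is therefore nondecreasing in $\varepsilon$. That iterate is the complement of $T_1^-\cup\dots\cup T_r^-$.

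In the same way, $P\mapsto P\setminus\mathcal B^{\mathcal I}(P,\varepsilon)$ preserves inclusion and is nonincreasing in $\varepsilon$. This proves item 1.

**Necessity.** Suppose $\Pi$ is not hierarchical. We first obtain (5) with $\sum_m\lambda_m>1$.

- If (H1) fails, choose $0<\pi_{il}<\pi_{jl}$ and take $S=\{i\}$, $J=\{l\}$.
- If (H1) holds and (H2) fails, choose $i\in C_l\setminus C_{l'}$, $i'\in C_{l'}\setminus C_l$ and $j\in C_l\cap C_{l'}$. Take $S=\{i,i'\}$ and $J=\{l,l'\}$, so that $\lambda=(1,1)$.

Fix $Q$ with $\sum_m\mu_m=1+\nu>1$. Let $u=\xi_S(\mathbf 1)$. By symmetry of $M$, $(Mu)^j=1+\nu$. Let $\xi_0$ be the indicator of $S$. Set $\ell=M\xi_0$ on $S+j$ and $\ell=-1$ elsewhere.

For small $t>0$, the vector $\xi=\xi_0+tu$ has $(M\xi)^j=\ell^j+t(1+\nu)>\ell^j+t$. So $\ell+t\mathbf 1$ selects $S$.

For small $t<0$, the vector $\xi=\xi_0+tu-(t\nu/\sigma)v$ is positive on $S+j$ and solves $M\xi=\ell+t\mathbf 1$ there. So $\ell+t\mathbf 1$ selects $S+j$. In both cases every other bank $m$ satisfies $(M\xi)^m\ge0>-1+t$.

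Fix one $t$ of each sign and apply Lemma B.1. For $\eta>0$ the shock increases with $t$, so $\mathcal B^{\mathcal I}$ loses $j$ and (c) fails. For $\eta<0$ the shock decreases with $t$, so $\mathcal B$ gains $j$ as the shock grows and (b) fails. ∎

### C.3 Proof of Theorem 3

**Proof of 1: upper bound.** Suppose $i$ minimizes $L^i$ in $P$ and $L^i<0$. Then $x^-(P)\ne0$. Lemma 2, applied to $x^-$ and $0$, gives a bank $m\in\mathcal B(P,\varepsilon)$ that minimizes $d^m(x^-)$. Hence $g^i(x^-)\le g^m(x^-)<0$, and $i\in\mathcal B(P,\varepsilon)$.

Likewise, if $i$ maximizes $L^i$ in $P$ and $L^i\ge0$, then $i\in\mathcal B^{\mathcal I}(P,\varepsilon)$. This is immediate if $x^+=0$, and otherwise follows from Lemma 2 applied to $0$ and $x^+$.

Order the banks so that $\theta^1\le\dots\le\theta^n$. By these two facts, bank $i$ always lies in one of the $n+1$ tiers
$$T_1^-,\ \dots,\ T^-_{n+1-i},\ T_i^+,\ \dots,\ T_1^+.$$
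By Theorem 2, it moves only to the right in this list as $\varepsilon$ grows. Each bank therefore moves at most $n$ times.

**Proof of 1: sharpness.** The case $n=1$ is clear. For $n\ge2$, put $\kappa=n^2$, $a_1=1$, $b_1=0$, and
$$\Delta_p=\kappa^{-p}/a_p,\qquad b_{p+1}=b_p+\Delta_p,\qquad a_{p+1}=\kappa a_p/\Delta_p.$$
The $a_p$ increase, and the $\Delta_p$ decrease from $1/\kappa$. For $p\le q$, define
$$X_{pq}=\sum_{i=p}^qa_i(b_q-b_i),\qquad Y_{pq}=\sum_{i=p}^qa_i(b_i-b_p).$$
Both increase strictly when the interval $[p,q]$ is enlarged. Moreover,
$$X_{p+1,n}<n^2\kappa^{-p-1}=X_{p,p+1},\qquad Y_{1,q-1}\le\frac{n^2a_{q-1}}{\kappa}<\kappa a_{q-1}=Y_{q-1,q}.\tag{7}$$
So the $X_{pq}$ with $p<q$ are positive and distinct, and so are the $Y_{pq}$.

Fix $\theta^*\in(\bar\theta,1)$ and take $\theta^i=\theta^*+\bar\theta\eta b_i$ and $A_i=ca_i/(\beta\eta)$, with $c,\eta>0$. Then $L^i=t-\eta b_i$, where $t$ increases with $\varepsilon$ and ranges over an open interval containing $0$. By Proposition 2, which relies only on Theorem 1,
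$$q\in\mathcal B^{\mathcal I}(\{p,\dots,n\},\varepsilon)\iff t\ge t^+_{pq}:=\eta b_q+1-e^{-cX_{pq}},$$
$$p\in\mathcal B(\{1,\dots,q\},\varepsilon)\iff t<t^-_{pq}:=\eta b_p+1-e^{cY_{pq}}.$$
Choose $c$ small, and then $\eta$ small. The $n^2$ numbers $t^-_{pq}$, $\eta b_i$ and $t^+_{pq}$, with $p<q$, are then distinct and lie in the range of $t$. The three groups occur in that order. The $t^+_{pq}$ are ordered like the $X_{pq}$, and the $t^-_{pq}$ in reverse to the $Y_{pq}$.

Near $t^+_{pq}$, (7) gives $t<t^+_{p',p'+1}$ for all $p'<p$. So the first $p-1$ bail-in tiers are $\{1\},\dots,\{p-1\}$, and the next one gains $q$ at $t^+_{pq}$. Near $t^-_{pq}$, (7) gives $t>t^-_{q'-1,q'}$ for all $q'>q$. So the first $n-q$ bailout tiers are $\{n\},\dots,\{q+1\}$, and the next one loses $p$ at $t^-_{pq}$. At $\eta b_i$, bank $i$ changes sign. This gives $n^2$ changes.

**Proof of 2: upper bound.** Put $c_i=\theta^i/\bar\theta$, $t=(1-\bar\theta)\varepsilon/\bar\theta$ and $z_l=e^{-\beta_ly_l}+t$. Then
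$$g^i(x)=\pi_i\cdot z-c_i.$$
The hyperplanes $\pi_i\cdot z=c_i$ in $\mathbb R^k$ do not depend on $\varepsilon$. Adding $\delta\mathbf 1$ to $z$, with $\delta>0$ small, moves it off all of them and preserves the set $\{i:g^i<0\}$. By (2), each cluster is therefore determined by an open region of this arrangement. An arrangement of $n$ hyperplanes in $\mathbb R^k$ has at most $\sum_{j\le k}\binom nj$ regions.

**Proof of 2: lower bound.** A *scheme* of dimension $h$ assigns to each of its banks numbers $a_i>0$ and $b_i$, and a vector $w_i\in\mathbb R^h$. It *exhibits* $S$ at time $\tau$ if some $\xi\ge0$ with support $S$ has the following property. With $W=\sum_j\xi^jw_j$, the quantity
$$\tau-b_i-w_i\cdot W\tag{8}$$
equals $\xi^i/a_i$ for $i\in S$ and is negative for $i\notin S$.

*Start.* In dimension $0$, take $m_1$ banks with $a_i=1$ and $b_i=i$. This scheme exhibits $\{1,\dots,r\}$ at time $r+\frac12$, for $0\le r\le m_1$.

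*Folding.* Suppose a scheme exhibits a family of sets $S$, at times $\tau_S$ and with vectors $\xi_S$. Shift $\tau$ and $b$ together, and rescale $\tau$, $b$ and $\xi$ together, so that all $\tau_S$ lie in $(0,1)$. For $\delta>0$, replace each $w_i$ by $(w_i,\delta)$. Add $m$ new banks, labelled separately by $p=1,\dots,m$, with
$$a_p=2\delta^{-3},\qquad b_p=p,\qquad w_p=\big(0,\,(-1)^{p-1}\delta^2\big).$$
We claim that, for small $\delta$, the new scheme exhibits each $S$ together with the first $r$ new banks, for every $0\le r\le m$.

Put $\phi_p(\tau)=\tau-p-(-1)^{p-1}\delta(\tau-\tau_S)$. Keep the volumes $\xi_S$ for the old banks. Give new bank $p$ the volume $a_p\phi_p(\tau)$ if $p\le r$, and $0$ otherwise. Let $U$ be the last coordinate of $W$.

If $\delta U=\tau-\tau_S$, then (8) keeps its previous value for every old bank, and equals $\phi_p(\tau)$ for new bank $p$. The condition $\delta U=\tau-\tau_S$ reads
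$$\tau-\tau_S=\delta^2\|\xi_S\|_1+2\sum_{p\le r}(-1)^{p-1}\phi_p(\tau).\tag{9}$$
This equation is affine in $\tau$. At $\delta=0$, its right side is $r$ for even $r$ and $2\tau-r-1$ for odd $r$. Its unique root is then $r+\tau_S$ or $r+1-\tau_S$, respectively, and lies in $(r,r+1)$.

By continuity, for small $\delta>0$ equation (9) has a root with $\phi_p>0$ for $p\le r$ and $\phi_p<0$ for $p>r$. One $\delta$ serves all the finitely many pairs $(S,r)$. This proves the claim.

Folding with $m=m_2,\dots,m_k$ gives a scheme of dimension $k-1$ with $n$ banks that exhibits $\prod_r(m_r+1)$ distinct sets.

*Realization.* Identify $\mathbb R^{k-1}$ isometrically with the sum-zero hyperplane of $\mathbb R^k$. Given a common $\beta$, take $\rho>0$ small and set
$$\pi_i=\mathbf 1/k+\rho w_i,\qquad A_i=a_i/(\beta\rho^2).$$
These are valid portfolios, with $\pi_i\cdot\pi_j=1/k+\rho^2w_i\cdot w_j$. For an exhibited set $S$ and $\xi=\xi_S/(\beta\rho^2)$,
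$$(M\xi)^i=\frac{\xi_S^i}{a_i}+w_i\cdot W+\frac{\|\xi_S\|_1}{k\rho^2}.$$
By (8), the vector $-b+t_S\mathbf 1$ selects $S$, where $t_S=\tau_S+\|\xi_S\|_1/(k\rho^2)$.

Apply Lemma B.1 with $\ell=-b$ to the finitely many $t_S$. For one small $\eta<0$, all exhibited sets occur as bailout clusters. For one small $\eta>0$, they all occur as bail-in clusters. Taking the $m_r$ as equal as possible gives the stated consequences.

**Proof of 3.** A map with $m$ transitions takes at most $2m+1$ values, so item 2 gives the lower bound.

For the upper bound, let $z_S(t)$ be the point $z$ associated with $x_S$. By Proposition 1(a), it is the unique solution of
$$z_l=t+\exp\big(-\beta_l(Hz-h)_l\big),\qquad H=\sum_{i\in S}A_i\pi_i\pi_i^\top,\quad h=\sum_{i\in S}A_ic_i\pi_i.$$
So $\{t:\pi_i\cdot z_S(t)<c_i\}$ is a fibre, over the parameters $(H,h,\beta,\pi_i,c_i)$, of one definable family in the real exponential field. This family depends only on $k$.

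That field is o-minimal (Wilkie, 1996). In an o-minimal structure, the fibres of a definable family have a uniformly bounded number of connected components (van den Dries, 1998, Chapter 3). Hence each of these sets has at most $C_k$ boundary points, for a constant $C_k$.

By (1) and (2), $\mathcal B(N,\varepsilon)=S$ exactly when $z_S(t)+\delta\mathbf 1$ lies in the open region with the sign pattern of $S$ for all small $\delta>0$. This can be tested using only the inequalities that define facets of the region. Each facet is a region of the arrangement induced on one hyperplane, and it borders two regions. So there are at most $2n\sum_{j<k}\binom{n-1}{j}$ pairs of a region and one of its facets. Each pair accounts for at most $C_k$ transitions, giving $O(n^k)$ in total. The argument for $\mathcal B^{\mathcal I}$ is the same with complementary sign patterns. ∎

## D Proof of Propositions

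**Proof of Proposition 2.** With one industry, all banks have the same devaluation. By (1), its value at $x^-(P)$ is the zero of the strictly increasing function
$$u\mapsto u-1+\exp\Big(\beta\sum_{i\in P}A_i(u-L^i)_+\Big).$$
By (2), $j\in\mathcal B(P,\varepsilon)$ exactly when this function is negative at $u=L^j$. For $x^+(P)$, use the strictly increasing function $u-1+\exp(-\beta\sum_{i\in P}A_i(L^i-u)_+)$. ∎

**Proof of Proposition 3.** Suppose $j\in T_r^\pm$ shares no industry with an earlier tier $T^\pm_{r'}$. At that tier's clearing vector, $g^j=L^j$. Then (2) places $j$ in $T^\pm_{r'}$, a contradiction.

Conversely, take a small $\eta>0$. For $U=U_r^\pm$, let $x_U$ equal $\pm\eta^r$ on $U$ and $0$ elsewhere. Define
$$L^i=x_U^i/A_i+d^i(x_U)\qquad(i\in U).$$
Then $x_U$ clears $U$, and $L^i$ has sign $\pm$ and is $O(\eta^r)$. The corresponding ratios $\theta^i=\bar\theta+(1-\bar\theta)\varepsilon-\bar\theta L^i$ are admissible for small $\eta$.

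A bank $j$ in a later set of the same sign has $L^j=O(\eta^{r+1})$. The overlap condition gives $\pm d^j(x_U)\ge c\eta^r$ for a constant $c>0$. Hence $\pm g^j(x_U)<0$. The same inequality is automatic for banks of the opposite sign. So $x_U$ solves (1) in the population left after removing $U_1^\pm,\dots,U_{r-1}^\pm$. By (2) and induction on $r$, $T_r^\pm=U_r^\pm$. ∎
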